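# Switching determines the payoffs in a two-person game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two agents who learn Rock-Scissors-Paper by the replicator equations can follow some, but not all, of the paths on the heteroclinic network of the game. We ask what these paths reveal to an observer who records only the order of the actions, without times or probabilities. We prove that they reveal the whole game: two games with the preferences of Rock-Scissors-Paper admit the same finite paths if and only if they are strategically equivalent. All ten parameters are recovered by counting ties. In the usual family with two rewards for ties, the paths for one parameter value are never all admitted by another. When the rewards have positive sum, the itinerary of one suitably chosen trajectory identifies both. Finally, a random game with $n$ actions per agent is determined by its paths with probability tending to one exponentially fast.

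**JEL classification:** C72, C73, D83
**Keywords:** learning process, heteroclinic network, switching, revealed preference

## 1 Introduction

Models of learning in games are normally read in one direction: the payoffs are given, and the task is to predict play. For the replicator equations (see Hofbauer and Sigmund [9]) the prediction often involves a heteroclinic network. The agents stay for a long time near a pair of pure actions, then one of them switches to a better reply, and so on. Here we read the model backwards, from the sequences of actions to the payoffs.

Our main example is the two-person Rock-Scissors-Paper (RSP) game of Sato *et al.* [15, 16], in which ties earn the agents rewards $\epsilon_x,\epsilon_y\in(-1,1)$. Aguiar and Castro [1] described its network of nine equilibria and stated that every path on it is followed by a trajectory. If so, the possible sequences of play would say nothing about the rewards. Olszowiec [12] showed, however, that some paths are never followed, and gave examples of others that are followed for some rewards only. The failure of infinite switching is studied further by Garrido-da-Silva and Castro [7, 5].

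The set of paths that are followed is therefore a non-trivial invariant of the game, and we ask whether it is a complete one. The answer is not a formality. A switch shows only which of two payoffs is larger, and all games with the preferences of Matching Pennies admit exactly the same paths.

We show that for RSP the invariant is complete. This holds in the ten-parameter family of all games in which a win is better than a tie and a tie is better than a loss, and paths of length $N$ fix the payoffs to within $O(1/N)$ (theorem 4.1). In the family of [1] more is true. No set of paths is contained in another (theorem 4.3), and for $\epsilon_x+\epsilon_y>0$ there is an infinite sequence of play that is compatible with just one pair of rewards (theorem 4.5). The invariant is also complete for most large games (theorem 5.2).

The information comes from counting. While agent $Y$ abstains from Scissors, the agents first tie $m$ times with Rock and then $n$ times with Paper. In the standard game the possible limits of $m/n$ fill the interval $[1/2,2]$. In general we find eighteen such intervals, whose endpoints determine the payoffs.

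These long runs are the *dithering* that van Strien and Sparrow [17] studied in fictitious play. Near a one-parameter family of games, they showed that the lengths of successive runs can be approximately prescribed, provided their ratios lie in some interval around 1. Our construction of a single trajectory adapts their idea. The invariant squares that carry the runs in the RSP game are described in [12] and by Olszowiec and Turaev [13]. Ostrovski and van Strien [14] classify the diagrams of one-step transitions for zero-sum $3\times3$ games with a unique, interior, equilibrium. What we add is the exact range of the ratios and the solution of the inverse problem. That problem is an analogue of recovering a billiard table from the order in which its sides are hit, treated by Duchin *et al.* [6]. Recent work on identifying a game from the actions of its agents [2, 18] uses an observer who makes recommendations or payments. Ours does not intervene.

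Section 2 reduces switching to a piecewise linear problem. In section 3 we compute the intervals, and in section 4 we use them to recover the game. Section 5 deals with larger games and section 6 lists what remains open.

## 2 Preliminary results and notation

**Games and scores** Agents $X$ and $Y$ have finite sets of actions, which we regard as disjoint. We write $i\sim i'$ when two actions belong to the same agent, $\pi(i,j)$ for the payoff of action $i$ against action $j$ of the opponent, and $z_i$ for the probability of $i$. All games are assumed to satisfy $\pi(i,j)\ne\pi(i',j)$ for $i\neq i'$. Two games are *equivalent* if $\pi'(i,j)=\lambda\pi(i,j)+c_j$, with one constant $\lambda>0$ for each agent.

The replicator equations, on the product $\Delta$ of the two simplices, are
$$\dot z_i=z_i\Big(g_i-\sum_{i'\sim i}z_{i'}g_{i'}\Big),\qquad g_i=\sum_j\pi(i,j)z_j .$$
A *trajectory* will always be a solution in the interior of $\Delta$, where the equations can be written as
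$$\dot u_i=\sum_j\pi(i,j)z_j,\qquad z_i=\frac{e^{u_i}}{\sum_{i'\sim i}e^{u_{i'}}}. \tag{1}$$
The *scores* $u_i$ are taken modulo one additive constant for each agent. The *deficit* of action $i$ is $\delta_i=\max_{i'\sim i}u_{i'}-u_i$, and $i$ is a *leader* if $\delta_i=0$. A point is *simple* if it has at most three leaders in all.

**Paths and switching** The vertices of $\Delta$, or *nodes*, are the pairs $\{i,j\}$ with one action for each agent. Each edge is a connection, directed towards the better reply. Let $\Sigma$ be the union of the nodes and edges. For the RSP game this is the network of [1]. A *path* of length $N\geq1$ is a sequence of connections $v_0\to\dots\to v_N$.

Let $V_M$ be the set of points at which at most three actions have deficit less than $M$. Since $z_i$ is comparable to $e^{-\delta_i}$, these sets form a basis of neighbourhoods of $\Sigma$, as seen from the interior of $\Delta$.

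A curve $u$ on a compact interval has *itinerary* $v_0\to\dots\to v_N$ if there are interior times $t_1<\dots<t_N$ such that its set of leaders is $v_{s-1}\cup v_s$ at $t_s$, and is $v_0,\dots,v_N$, in this order, on the remaining intervals. Infinite itineraries are defined in the same way. A path is *followed* if, for every $M$, it is the itinerary of a piece of trajectory contained in $V_M$. We denote by $\mathcal L(G)$ the set of finite paths that are followed in the game $G$.

**Polygonal solutions** A *polygonal solution* is a continuous curve that has an itinerary and satisfies $\dot u_i=\pi(i,j)$ between switches, where $j$ is the opponent's leader. All its points are simple. These are solutions of fictitious play with arbitrary initial scores. Their relation to the replicator equations is well known in several forms [8, 10, 3, 4]. We prove the two statements that we need.

**Lemma 2.1.** *Let $\bar u$ be a polygonal solution on an interval $J$ containing $0$. Let $\lambda_n\to\infty$, and let $u^n$ be trajectories with $u^n(0)/\lambda_n\to\bar u(0)$. Then $u^n(\lambda_nt)/\lambda_n\to\bar u(t)$ uniformly on $J$. For each $M$ and all large $n$, the restriction of $u^n$ to $\lambda_nJ$ lies in $V_M$ and has the itinerary of $\bar u$.*

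*Proof.* The rescaled curves have a common Lipschitz constant. Let $\hat u$ be the uniform limit of a subsequence. If an agent has a unique leader $j$ at $\hat u(t)$, then the velocities of the opponent's scores converge to $\pi(\cdot,j)$, uniformly near $t$.

The set of times at which $\hat u=\bar u$ is closed and contains $0$. We check that it is open. At a time with two leaders this follows from the previous observation. At a switch, one agent has a unique leader, so the opponent's scores in $\hat u$ and $\bar u$ agree nearby. The opponent then has a unique leader at all nearby times but one, so the first agent's scores also agree. Hence $\hat u=\bar u$.

By compactness, $\bar u$ lies in $V_c$ for some $c>0$, which gives the claim about $V_M$. Away from the switches the leaders agree for large $n$. Near a switch, the derivative of the difference of the two competing scores converges to a non-zero constant, so $u^n$ switches exactly once. $\square$

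Given a path $v_0\to\dots\to v_N$, let $\xi$ consist of a point $u(t_1)$ and durations $t_{s+1}-t_s$, for $1\le s<N$. Moving with the velocity of node $v_s$ on $[t_s,t_{s+1}]$ makes each $u(t_s)$ a linear function of $\xi$. Consider the following conditions.

(i) At each $t_s$, the two actions being exchanged have equal scores.

(ii) At each $t_s$, every action outside $v_{s-1}\cup v_s$ has a lower score than the action of the same agent in $v_s$.

(iii) All durations are positive.

These have a solution exactly when the path is the itinerary of a polygonal solution. Indeed, a non-constant affine function that is non-negative at $t_s$ and $t_{s+1}$ is positive in between. The directions of the first and last connections allow a short extension at each end.

**Proposition 2.2.** *A path is followed if and only if it is the itinerary of a polygonal solution.*

*Proof.* Sufficiency follows from lemma 2.1. For necessity, let $2c$ be the least of the gaps $|\pi(i,j)-\pi(i',j)|$. Choose $M_0$ with the following property: when all the non-leading actions of an agent have deficit at least $M_0$, the opponent's score differences have velocities within $c$ of their values against the leader. Let $u$ have the given itinerary and lie in $V_M$, with $M\geq M_0$. All bounds below are independent of $M$.

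Take $J=[t_s,t_{s+1}]$ and $i\notin v_s$. Whenever $\delta_i<M_0$, every other action outside $v_s$ has deficit at least $M_0$, so $\dot\delta_i$ has a fixed sign and modulus at least $c$. Thus $\delta_i<M_0$ for a total time of at most $M_0/c$. It follows that, outside a subset of $J$ of bounded measure, each deficit of an action outside $v_s$ has derivative of fixed sign and modulus at least $c$. Deficits are non-negative and Lipschitz, so
$$\delta_i(t)\ge c\,\operatorname{dist}(t,\partial J)-O(1),\qquad \int_Jz_i\,dt\le\int_Je^{-\delta_i}\,dt=O(1).$$

Now take $\xi$ from the trajectory $u$. By this estimate, the points computed linearly from $\xi$ are within $O(1)$ of the true points $u(t_s)$. So (i) holds up to $O(1)$, and (ii) holds with margin $M-O(1)$. The action abandoned at $t_s$ is not in $v_s\cup v_{s+1}$, since no connection can be reversed. Its deficit therefore grows from $0$ to at least $M$ on $J$, and (iii) holds with a margin proportional to $M$.

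Orthogonal projection onto the subspace defined by (i) moves $\xi$ by $O(1)$. For large $M$ it preserves (ii) and (iii). $\square$

**Corollary 2.3.** *Every path of length one is followed. Equivalent games follow the same paths. A path in a subgame is followed in the subgame if and only if it is followed in the whole game.*

*Proof.* Use conditions (i)–(iii). For $N=1$ they can clearly be met. For the second claim, multiply the scores of each agent by that agent's constant $\lambda$. For the third, either discard the actions outside the subgame or give them very low initial scores. $\square$

## 3 Excursions in the Rock-Scissors-Paper game

We number the six actions modulo 6:
$$0=R_X,\quad 1=P_Y,\quad 2=S_X,\quad 3=R_Y,\quad 4=P_X,\quad 5=S_Y .$$
Against action $k$, the reply $k+1$ wins, $k+3$ ties and $k-1$ loses. A $3\times3$ game is *cyclic* if its actions can be numbered in this way so that
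$$w_k=\pi(k+1,k)-\pi(k+3,k)>0,\qquad l_k=\pi(k+3,k)-\pi(k-1,k)>0$$
for all $k$. Put $d_k=w_k+l_k$. Up to equivalence, the game is given by the twelve numbers $w_k,l_k$, modulo one scaling for even $k$ and one for odd $k$. This leaves ten parameters. From (1),
$$\dot u_{k+2}-\dot u_k=d_{k+1}z_{k+1}-l_{k+3}z_{k+3}-w_{k+5}z_{k+5}. \tag{2}$$

The subgame $Q_k=\{k,k+1,k+2,k+3\}$ is a square whose four connections form a cycle. Its only tie is the node $\{k,k+3\}$.

A *$k$-excursion* is a path that visits both ties $\{k,k+3\}$ and $\{k+1,k+4\}$, and in which action $k+5$ occurs in the first and last nodes and nowhere else. We write $m$ and $n$ for the numbers of visits to these two ties. The excursion is of

- *type 1* if it uses the connection $\{k,k+1\}\to\{k+4,k+1\}$;
- *type 3* if it uses the connection $\{k,k+3\}\to\{k+4,k+3\}$;
- *type 2* if it uses neither.

We shall see that an excursion that is followed has only one type. We give formulas for $k=0$. The others are obtained by adding $k$ to all the action indices.

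### 3.1 Dynamics near two consecutive squares

Let $S_0$ be the set of simple points with $u_0=u_4$ and $\delta_5>0$. As coordinates on it we use
$$p=u_2-\max(u_0,u_4),\qquad q=u_3-u_1,\qquad D=\delta_5 .$$
The set $S_0$ has three components:
$$S_0^1=\{p<0,\ q<0\},\qquad S_0^2=\{p>0\},\qquad S_0^3=\{p<0,\ q>0\}.$$

The *reference curve* of a point of $S_0$ passes through it at time $0$ and obeys the polygonal equations, except that action 5 is barred from leading. The score $u_5$ is still updated. By (2), $u_4-u_0$ increases at rate $l_1$ or $w_3$. So play takes place in $Q_0$ for $t<0$ and in $Q_1$ for $t>0$, with the velocities in table 1.

| | $\dot p$ if $q<0$ | $\dot p$ if $q>0$ | $\dot q$ if $p<0$ | $\dot q$ if $p>0$ |
|---|---|---|---|---|
| $t<0$ | $d_1$ | $-l_3$ | $-w_0$ | $d_2$ |
| $t>0$ | $w_1$ | $-d_3$ | $-l_4$ | $d_2$ |

Table 1: Velocities along the reference curve.

Write $p_\pm=\max(\pm p,0)$, and similarly for $q$. The quantities
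$$E^-=d_2p_++w_0p_-+l_3q_++d_1q_-,\qquad E^+=d_2p_++l_4p_-+d_3q_++w_1q_-$$
are conserved for $t\le0$ and $t\ge0$, respectively. In each case $(p,q)$ runs periodically round a quadrilateral, spending time $E^\pm/|\dot p\,\dot q|$ in each quadrant.

For $t<0$, the difference $u_3-u_5$ grows at rate $w_2$ while action 2 leads and at rate $l_0$ while action 0 leads. For $t>0$, the difference $u_1-u_5$ falls at rate $l_2$ while action 2 leads and at rate $w_4$ while action 4 leads. Hence $\max(u_1,u_3)-u_5$ gains $C_0^-E^-$ in each period before time $0$, and loses $C_0^+E^+$ in each period after it, where
$$C_0^-=\Big(\frac1{d_1}+\frac1{l_3}\Big)\Big(\frac{w_2}{d_2}+\frac{l_0}{w_0}\Big),\qquad
C_0^+=\Big(\frac1{w_1}+\frac1{d_3}\Big)\Big(\frac{l_2}{d_2}+\frac{w_4}{l_4}\Big). \tag{3}$$

On $S_0$ we define two functions, both invariant under scaling of $u$:
$$\mu=\frac{D}{C_0^-E^-},\qquad \nu=\frac{D}{C_0^+E^+}.$$
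We also define the constants
$$\kappa_0=\frac{C_0^+}{C_0^-},\qquad \alpha_0=\kappa_0\frac{w_1}{d_1},\qquad \beta_0=\kappa_0\frac{d_3}{l_3},\qquad \gamma_0=\kappa_0\frac{l_4}{w_0}. \tag{4}$$
Note that $\alpha_0<\beta_0$. Writing $\langle\cdot,\cdot\rangle$ for the closed interval with given endpoints, in either order, put
$$I_0^1=\langle\alpha_0,\gamma_0\rangle,\qquad I_0^2=[\alpha_0,\beta_0],\qquad I_0^3=\langle\beta_0,\gamma_0\rangle .$$

In the rest of this section, the bounds $O(1)$ depend only on the game and are uniform on compact sets of cyclic games.

**Lemma 3.1.** *(a) The ratio $\mu/\nu$ depends only on the direction of $(p,q)$. If $I_0^\sigma$ is not a point, it maps the directions in $S_0^\sigma$ homeomorphically onto the interior of $I_0^\sigma$. If $I_0^\sigma$ is a point, it takes that value throughout $S_0^\sigma$.*

*(b) Let $t^-<0<t^+$ be the times nearest to $0$ at which $u_5=\max(u_1,u_3)$ on the reference curve. Between these times the curve visits $\{0,3\}$ a total of $\mu+O(1)$ times, and $\{1,4\}$ a total of $\nu+O(1)$ times.*

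*Proof.* We have $\mu/\nu=\kappa_0E^+/E^-$, which in each quadrant is a ratio of positive linear functions. On the half-axes $q<0$, $p>0$, $q>0$ and $p<0$ it takes the values $\alpha_0$, $\kappa_0$, $\beta_0$ and $\gamma_0$. Between adjacent half-axes it is strictly monotone or constant. Since $\alpha_0<\kappa_0<\beta_0$, this proves (a).

For $t>0$, the function $\max(u_1,u_3)-u_5$ starts at $D$, loses $C_0^+E^+$ per period and varies by $O(E^+)$ within a period. Its first zero therefore comes after $\nu+O(1)$ periods, and there is one visit to $\{1,4\}$ per period. The argument for $t<0$ is the same. $\square$

### 3.2 Counting ties

**Proposition 3.2.** *Let $G$ be a cyclic game.*

*(a) Every $k$-excursion of type $\sigma$ in $\mathcal L(G)$ satisfies $m=rn+O(1)$ for some $r\in I_k^\sigma$. Its length is at most $4(m+n)+8$.*

*(b) For every $r\in I_k^\sigma$ and every sufficiently large $N$, there is a $k$-excursion of type $\sigma$ in $\mathcal L(G)$ with $m=rN+O(1)$ and $n=N+O(1)$.*

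*In particular, $I_k^\sigma$ is the set of limit points of $m/n$, as $n\to\infty$, over the $k$-excursions of type $\sigma$ in $\mathcal L(G)$.*

*Proof.* Take $k=0$.

(a) By proposition 2.2, the excursion is the itinerary of a polygonal solution. Between its first and last switches action 5 does not lead, so $u_4-u_0$ is strictly increasing. Both 0 and 4 lead at some stage, so $u_4-u_0$ vanishes exactly once in this interval, at a point of $S_0$. A switch from 0 to 4 can happen only at that point. Thus the excursion has type $\sigma$ exactly when the point is in $S_0^\sigma$.

The solution agrees with the reference curve on $[t^-,t^+]$, and lemma 3.1 gives the estimate with $r=\mu/\nu$. The bound on the length holds because every fourth node of a square is a tie.

(b) Choose $(p,q)$ of type $\sigma$ with $|\mu/\nu-r|\le1/N$. The switching times of the reference curve do not depend on $D$, and changing $D$ only adds a constant to $u_5$. So $t^-$ or $t^+$ is a switching time for only countably many $D$. Choose any other $D$ with $|\nu-N|\le1$.

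The reference curve then consists of simple points on $[t^-,t^+]$. It extends to a polygonal solution in which action 5 leads just before $t^-$ and just after $t^+$. By lemma 3.1 and proposition 2.2, its itinerary is the required excursion. $\square$

One consequence is that the forbidden paths found in [12] cannot be completed to a finite list.

**Corollary 3.3.** *For a cyclic game $G$, the set $\mathcal L(G)$ is not recognised by a finite automaton. In particular, it is not defined by finitely many forbidden paths.*

*Proof.* Suppose there were such an automaton. On reading a $0$-excursion in $\mathcal L(G)$ with $n$ large, it would be in the same state at two visits to $\{1,4\}$. Repeating the piece between these visits would give excursions in $\mathcal L(G)$ with $m$ fixed and $n$ unbounded. This contradicts proposition 3.2(a). $\square$

## 4 Recovering the game from its switching

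### 4.1 Finite paths

**Theorem 4.1.** *Let $G$ be a cyclic game and $G'$ a game with the same actions. Then $\mathcal L(G)=\mathcal L(G')$ if and only if $G$ and $G'$ are equivalent.*

*Moreover, for each compact set of cyclic games normalised by $d_0=d_1=1$, there is a constant $C$ with the following property. If two games in the set follow the same paths of length at most $N$, then their parameters $w_k,l_k$ differ by at most $C/N$.*

*Proof.* One implication is in corollary 2.3. Suppose $\mathcal L(G)=\mathcal L(G')$. The paths of length one show that $G'$ is cyclic, with the same numbering. By proposition 3.2 the games have the same intervals $I_k^\sigma$. The endpoints of $I_k^2$ are $\alpha_k<\beta_k$, and those of $I_k^1$ add up to $\alpha_k+\gamma_k$. It therefore suffices to recover the game from the numbers $\alpha_k,\beta_k,\gamma_k$.

Put $f_k=w_k/d_k\in(0,1)$. By (4), we know
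$$\rho_k=\frac{\alpha_k}{\beta_k}=f_{k+1}(1-f_{k+3}),\qquad
\eta_k=\frac{\gamma_k}{\alpha_k}=\frac{d_{k+4}}{d_k}\,\frac{1-f_{k+4}}{f_kf_{k+1}}. \tag{5}$$
Let $F_k=f_kf_{k+2}f_{k+4}$ and $\bar F_k=(1-f_k)(1-f_{k+2})(1-f_{k+4})$. These depend only on the parity of $k$. Multiplying the identities (5) gives
$$\rho_{k+1}\rho_{k+3}\rho_{k+5}=F_k\bar F_k,\qquad \eta_k\eta_{k+2}\eta_{k+4}=\frac{\bar F_k}{F_kF_{k+1}} .$$
The quotient of these two expressions is $F_k^2F_{k+1}$. So we know $F_0^2F_1$ and $F_1^2F_0$, and hence $F_0$ and $F_1$. Next, expanding $f_{k+1}(1-\rho_{k+2})$ shows that
$$f_{k+1}=\frac{\rho_k+F_{k+1}}{1-\rho_{k+2}} .$$
This gives all the $f_k$. The second identity in (5) then gives all the ratios $d_{k+4}/d_k$. Thus $w_k$ and $l_k$ are known up to one factor for each parity, which determines the game up to equivalence.

For the last statement, let $r\in I_k^\sigma(G)$ and let $N$ be large. Proposition 3.2(b) gives an excursion of length at most $N$, with $n$ comparable to $N$ and $m/n=r+O(1/N)$. It is followed in $G'$, so $r$ is within $O(1/N)$ of $I_k^\sigma(G')$. Exchanging the games, we see that corresponding endpoints differ by $O(1/N)$, and so do the $\alpha_k,\beta_k,\gamma_k$. The formulas above are smooth, and hence Lipschitz on compact sets. $\square$

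### 4.2 The rewards for ties

In the game of [1, 15], a win pays $1$, a loss pays $-1$, and a tie pays $\epsilon_x$ to $X$ and $\epsilon_y$ to $Y$. We write $\epsilon=(\epsilon_x,\epsilon_y)\in(-1,1)^2$ for this game and put
$$a=\frac{1-\epsilon_x}{2},\qquad b=\frac{1-\epsilon_y}{2}.$$
Then $d_k=2$, while $f_k=a$ for odd $k$ and $f_k=b$ for even $k$. The constants (3) and (4) depend only on the parity of $k$. With $\varphi(a)=(1-a^2)/(a(2-a))$, substitution gives
$$\gamma_0=\varphi(a),\qquad\kappa_0=\frac{\varphi(a)\,b}{1-b},\qquad \alpha_0=\frac{\varphi(a)\,ab}{1-b},\qquad \beta_0=\frac{\varphi(a)\,b}{(1-a)(1-b)}. \tag{6}$$
The values for $k=1$ are obtained by exchanging $a$ and $b$. The function $\varphi$ is strictly decreasing, so $\epsilon_x$ can be read from a single endpoint:
$$\gamma_0=\frac{(1+\epsilon_x)(3-\epsilon_x)}{(1-\epsilon_x)(3+\epsilon_x)} .$$
We shall also use the identities
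$$\alpha_0\alpha_1=\chi(a)\chi(b),\qquad \beta_0\beta_1=\psi(a)\psi(b), \tag{7}$$
in which
$$\chi(a)=\frac{a(1+a)}{2-a},\qquad \psi(a)=\frac{1+a}{(1-a)(2-a)}$$
are strictly increasing on $(0,1)$.

Theorem 4.1 uses the knowledge that certain paths do not occur, which an observer cannot check. The next results show that, within this family, the paths that do occur are enough.

**Lemma 4.2.** *If $\epsilon\ne\epsilon'$, then some interval $I_k^\sigma(\epsilon)$ has an interior point outside $I_k^\sigma(\epsilon')$.*

*Proof.* Suppose that $I_k^\sigma(\epsilon)\subset I_k^\sigma(\epsilon')$ whenever the former is not a point. We show that $\epsilon=\epsilon'$, using primes for the constants of $\epsilon'$. Type 2 gives $\alpha_k'\le\alpha_k$ and $\beta_k'\ge\beta_k$. Types 1 and 3 then give
$$\gamma_k>\alpha_k\ \Rightarrow\ \gamma_k'\ge\gamma_k,\qquad \gamma_k<\beta_k\ \Rightarrow\ \gamma_k'\le\gamma_k. \tag{8}$$

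If $\alpha_0<\gamma_0<\beta_0$, then $\gamma_0'=\gamma_0$ and so $a'=a$. By (6), the inequality $\alpha_0'\le\alpha_0$ now gives $b'\le b$, and $\beta_0'\ge\beta_0$ gives $b'\ge b$. The case $\alpha_1<\gamma_1<\beta_1$ is symmetric.

Otherwise, for each parity either $\gamma_k\ge\beta_k$ or $\gamma_k\le\alpha_k$. The same alternative must hold for both parities. For instance, $\gamma_0\ge\beta_0$ and $\gamma_1\le\alpha_1$ would give $b\le(1-a)(1-b)\le ab(1-b)$, which is impossible.

If $\gamma_k\ge\beta_k$ for both parities, then (8) gives $a'\le a$ and $b'\le b$. Since $\beta_0'\beta_1'\ge\beta_0\beta_1$, (7) forces equality. If $\gamma_k\le\alpha_k$ for both, then (8) gives $a'\ge a$ and $b'\ge b$. Since $\alpha_0'\alpha_1'\le\alpha_0\alpha_1$, (7) again forces equality. $\square$

**Theorem 4.3.** *If $\mathcal L(\epsilon)\subset\mathcal L(\epsilon')$, then $\epsilon=\epsilon'$.*

*Proof.* By proposition 3.2, the inclusion implies $I_k^\sigma(\epsilon)\subset I_k^\sigma(\epsilon')$ for all $k$ and $\sigma$. Now apply lemma 4.2. $\square$

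### 4.3 A single trajectory

We next join infinitely many excursions along one trajectory of (1). The tool is a crossing argument of the kind used for topological horseshoes [11].

**The passage from $S_0$ to $S_1$** Take a point of $S_0$ with $\nu$ large. There $u_1-u_5=D-q_+>0$. For $t>0$ this difference decreases along the reference curve, at rate $l_2$ or $w_4$. Let $\tau$ be the time at which it vanishes and $\Phi(u)$ the point reached. Both depend continuously on $u$, and only actions of $Q_1$ lead during $(0,\tau)$. If $T$ is the period of $(p,q)$ for $t>0$, then $\tau/T=\nu+O(1)$.

When $\Phi(u)$ is simple, it lies in $S_1$. We mark its coordinates on $S_1$ by hats. They satisfy $(\hat p,\hat q)=(q(\tau),-p(\tau))$, so $\hat E^-=E^+$. The deficit of action 0 starts at $O(E^+)$ and gains $C_1^-E^+$ per period. Therefore
$$\hat\mu=\nu+O(1),\qquad \frac{\hat D}{D}=\frac{C_1^-}{C_0^+}\,\frac{\hat\mu}{\nu}. \tag{9}$$

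Parametrise the directions of the $(p,q)$-plane by the phase $\theta\in\mathbb R/\mathbb Z$ of the periodic motion for $t>0$. On each $S_0^\sigma$, choose a bounded continuous lift of $\theta$ and put $\Theta=\theta+\tau/T$. Then $\Theta$ is continuous and invariant under scaling, and $\Theta$ modulo 1 parametrises the direction of $(\hat p,\hat q)$.

The same holds between any $S_k$ and $S_{k+1}$. Fix $K$ so that, whenever $\nu>K$, these objects are defined and satisfy
$$|\Theta-\nu|\le K,\qquad |\hat\mu-\nu|\le K .$$
Put $H=K+2$.

**Boxes** For real *labels* $m,n>2H$, let
$$B=B_k^\sigma(m,n)=\{u\in S_k^\sigma:\ |\mu-m|\le2H,\ |\nu-n|\le H\},\qquad J(B)=\Big[\frac{m-2H}{n+H},\frac{m+2H}{n-H}\Big].$$
We call $B$ a *box* if $J(B)$ lies in the interior of $I_k^\sigma$. By lemma 3.1(a), $(\mu,\nu,D)$ are then coordinates on $B$, so $B$ is a cone over a compact rectangle. A curve *crosses* $B$ if it lies in $B$ and joins the sides $\nu=n-H$ and $\nu=n+H$. Its *height* is the minimum of $D$ along it.

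Boxes $B=B_k^\sigma(m,n)$ and $B'=B_{k+1}^{\sigma'}(n,n')$ are called *consecutive*. For such boxes, let $Z(B,B')$ be the set of $u\in B$ with $\Phi(u)\in S_{k+1}^{\sigma'}$ and $\hat\mu/\hat\nu\in J(B')$. This condition says that $\Theta$ modulo 1 lies in a certain closed arc. Thus $Z(B,B')$ is also a cone over a compact set.

**Lemma 4.4.** *Let $B,B'$ be consecutive boxes as above, and let $M>0$. Every curve crossing $B$ with sufficiently large height $h$ has a subcurve in $Z(B,B')$ that is carried by the flow of (1), with continuous flight times, onto a curve crossing $B'$. The flights stay in $V_M$ and take time at least $1$. The new curve has height at least*
$$\frac{C_{k+1}^-}{C_k^+}\,\frac{n-2H}{n-H}\,h .$$

*Proof.* Take $k=0$ and write $Z=Z(B,B')$. Along a crossing curve, $\Theta$ takes every value in $[n-2,n+2]$. So there is a subcurve in $Z$ along which $\hat\mu/\hat\nu$ goes from one end of $J(B')$ to the other. On this subcurve,
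$$|\hat\mu-n|\le H+K=2H-2 .$$
At the end where $\hat\mu/\hat\nu=(n-2H)/(n'+H)$, this gives $\hat\nu>n'+H$. At the other end it gives $\hat\nu<n'-H$. The margins depend only on the boxes.

For $u\in Z$, the reference curve on $[0,\tau]$ consists of simple points, so it extends slightly at both ends to a polygonal solution. Let $\Pi(u)$ be the first point of the trajectory of (1) from $u$ at which $u_5=u_1$. We apply lemma 2.1 to sequences in $Z$ with $D\to\infty$, using the compactness of the base of $Z$. It shows that, for large $D$, the point $\Pi(u)$ exists, the flight stays in $V_M$ and takes time comparable to $D$, and
$$\Pi(u)-\Phi(u)=o(D)\quad\text{uniformly on } Z .$$
At $\Pi(u)$ the probability $z_0$ is small, so $\dot u_5-\dot u_1>0$ by (2). The flight time is therefore continuous.

For large $h$, the image of our subcurve under $\Pi$ thus lies in $S_1^{\sigma'}$, satisfies $|\hat\mu-n|<2H$, and runs between $\hat\nu>n'+H$ and $\hat\nu<n'-H$. A further subcurve crosses $B'$. The bound on its height follows from (9), because for $\Phi$ we have
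$$\frac{\hat\mu}{\nu}\ge1-\frac K{n-H}>\frac{n-2H}{n-H}. \qquad\square$$

**Theorem 4.5.** *Let $\epsilon_x+\epsilon_y>0$ and $M>0$. The game $\epsilon$ has a trajectory that stays in $V_M$ for $t\geq 0$, converges to $\Sigma$, and has the following property. For every $\epsilon'\ne\epsilon$, some finite path outside $\mathcal L(\epsilon')$ occurs infinitely often in its itinerary.*

*Consequently, no trajectory of another game $\epsilon'$ that converges to $\Sigma$ has the same itinerary, even after finitely many nodes are removed from each.*

*Proof.* The hypothesis says that $a+b<1$. By (6), this gives $\alpha_k<\gamma_k$ for all $k$. It also gives
$$\alpha_0\alpha_1<\chi(a)\chi(1-a)=a(1-a)<1,\qquad \gamma_0\gamma_1>\varphi(a)\varphi(1-a)=1,$$
and
$$\kappa_0\kappa_1=\frac{(1+a)(1+b)}{(2-a)(2-b)}<1. \tag{10}$$
So there is $r$ in the interior of $I_0^1$ with $1/r$ in the interior of $I_1^1$. Put $r_k=r$ for even $k$ and $r_k=1/r$ for odd $k$.

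*Chains.* A *chain* is a sequence of consecutive boxes. The set $B_k^1(m,n)$ is a box whenever $m,n$ are large and $m/n$ is close to $r_k$. Six such boxes in a row can multiply the label by any factor close enough to 1. It follows that any sufficiently large label, at any index modulo 6, can be joined to any other sufficiently large label, at any index, by a chain of boxes of type 1. To do so, use the ratios $r_k$ to reach the right index, and then equal factors close to 1 to reach the right label.

Fix a large $N$ and let $B_*=B_0^1(rN,N)$. A *circuit* is a chain from $B_*$ to itself. The *basic circuit* has six steps through boxes of type 1, with labels alternating between $rN$ and $N$. The product of its six factors in lemma 4.4 tends to $(\kappa_0\kappa_1)^{-3}$ as $N\to\infty$. By (10), we may assume that this product exceeds 1. Repeating the basic circuit then raises any sufficiently large height as far as we wish.

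*The trajectory.* Call a box a *test box* if its labels are integers large enough to be joined as above. For each test box, choose a circuit through it in which the other boxes have type 1. List these circuits as $\mathcal C_1,\mathcal C_2,\dots$, with each one appearing infinitely often.

Start from a curve that crosses $B_*$ with large height. Using lemma 4.4, take it through $\mathcal C_1,\mathcal C_2,\dots$ in turn, inserting basic circuits before each $\mathcal C_j$. A given circuit lowers the height by at most a fixed factor. We can therefore insert enough basic circuits to ensure that

- lemma 4.4 applies throughout $\mathcal C_j$, with $M+j$ in place of $M$;
- the height throughout $\mathcal C_j$ exceeds the initial height by at least $j$.

This produces nested compact subcurves of the initial curve. The trajectory of a point in their intersection passes through all the boxes, with $D\to\infty$. It stays in $V_M$ and converges to $\Sigma$.

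*The itinerary.* Let $\epsilon'\ne\epsilon$. By lemma 4.2 there are $k$, $\sigma$ and an interior point $r_*$ of $I_k^\sigma(\epsilon)$ outside $I_k^\sigma(\epsilon')$. Choose a test box $B=B_k^\sigma(m_*,n_*)$ with $n_*$ large and $|m_*-r_*n_*|\le1$. Let $B_-$ and $B_+$ be its neighbours in its circuit.

Infinitely often, the trajectory goes from $Z(B_-,B)$ to $Z(B,B_+)$ and on to $B_+$. After rescaling, a subsequence of these passages converges to a polygonal solution that runs from $S_{k-1}^1$, through $B$, to $S_{k+1}^1$. Because the two ends have type 1, action $k+5$ stops leading at the first and starts leading again at the second.

The itinerary of this solution, slightly extended at both ends, is therefore a $k$-excursion of type $\sigma$. By lemma 3.1(b), it has $m=m_*+O(1)$ and $n=n_*+O(1)$. By lemma 2.1, it occurs infinitely often in the itinerary of our trajectory. By proposition 3.2(a), it is not in $\mathcal L(\epsilon')$ if $n_*$ was chosen large enough.

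Finally, a trajectory of $\epsilon'$ that converged to $\Sigma$ with the same tail would traverse this excursion inside every $V_{M'}$. This would put the excursion in $\mathcal L(\epsilon')$. $\square$

**Remark:** Reversing time and exchanging Scissors with Paper turns the game $\epsilon$ into the game $-\epsilon$. So for $\epsilon_x+\epsilon_y<0$ the theorem holds with backward trajectories.

## 5 Games with more than three actions

Call a game $G$ *rigid* if every game $G'$ with the same actions and with $\mathcal L(G')=\mathcal L(G)$ is equivalent to $G$. By corollary 2.3 and theorem 4.1, such a $G'$ has the same directed edges as $G$ and is equivalent to $G$ on each cyclic $3\times3$ subgame. To prove rigidity we must fit these equivalences together.

The first result includes Rock-Scissors-Paper-Lizard-Spock, which is the case $h=2$.

**Proposition 5.1.** *Let both agents have actions $\mathbb Z/(2h+1)$, where $i$ beats $i+1,\dots,i+h$. Suppose that, against each action, every winning reply pays more than the tie and every losing reply pays less. Then the game is rigid.*

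*Proof.* For $1\le s\le h$, restricting both agents to $\{i,i+s,i+h+1\}$ gives a cyclic subgame. On it, the payoff differences of $G'$ are those of $G$ multiplied by one factor for each agent. Two such triples with two actions in common have the same factors.

All the triples with a given $i$ contain $\{i,i+h+1\}$. The one with $s=1$ also contains $\{i',i'+h+1\}$, where $i'=i+h+1$. Since $h+1$ is prime to $2h+1$, all the triples have the same factors. Every pair of actions lies in some triple, so these factors apply to every difference between a payoff and the corresponding tie payoff. $\square$

Rigidity does not require any such structure.

**Theorem 5.2.** *Let each agent have $n$ actions, and let the $2n^2$ payoffs be independent with a common continuous distribution. Then the game is rigid with probability at least $1-Ce^{-cn}$, for absolute constants $C,c>0$.*

*Proof.* Arrange the actions of $X$ as rows and those of $Y$ as columns. Call a payoff *low*, *middle* or *high* according to the third of the distribution in which it falls. Mark a cell $\mathsf W$, $\mathsf T$ or $\mathsf L$ if its payoffs to $X$ and $Y$ are (high, low), (middle, middle) or (low, high), respectively. Other cells are unmarked. Each mark has probability $1/9$, independently from cell to cell. A $3\times3$ subgame whose marks form a Latin square is cyclic.

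Let $G'$ satisfy $\mathcal L(G')=\mathcal L(G)$.

*Marked cells.* Except with probability at most $54n^3(1-9^{-3})^n$, the following holds. For any three rows and any three prescribed marks, some column carries those marks in those rows, and the same is true with rows and columns exchanged. Assume this.

Three cells of column $j$ with distinct marks extend to a Latin square. On these three cells, the payoffs to $X$ therefore satisfy $\pi'=\lambda\pi+c$ for some $\lambda>0$ and $c$. Two such triples with two cells in common have the same $\lambda$ and $c$. Any two triples in the column are joined by replacing one cell at a time, and every marked cell lies in a triple. So $\pi'=\lambda_j\pi+c_j$ on all the marked cells of column $j$.

Any three columns lie in a common Latin square, so the $\lambda_j$ are all equal. The same argument applies to $Y$. After replacing $G'$ by an equivalent game, we may assume that $G'=G$ on all marked cells.

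*The remaining cells.* Consider the payoff $\pi(i,j)$ to $X$ in an arbitrary cell. If it is above the median, a *frame* for it consists of two more rows and two more columns such that

- the other eight cells are marked, and would form a Latin square if $(i,j)$ were marked $\mathsf W$;
- the payoff to $X$ in the $\mathsf T$ cell of column $j$ is below the median.

If $\pi(i,j)$ is below the median, we replace $\mathsf W$ by $\mathsf L$ and "below" by "above" in these two conditions.

Given $\pi(i,j)$, a choice of two rows and two columns is a frame with probability at least $9^{-8}/2$. There are $\lfloor(n-1)/2\rfloor$ disjoint choices, and they are independent. So, except with exponentially small probability, every payoff to $X$ has a frame. Exchanging the agents, the same holds for $Y$.

Restrict $G$ and $G'$ to the subgame given by a frame for $\pi(i,j)$. All its preferences are those of a cyclic game, except possibly those of $Y$ against $i$. In both subgames, replace $\pi(j,i)$ by one common value that makes them cyclic. Number the actions so that $i=0$. Then $j=5$ in the case $\mathsf W$, and $j=1$ in the case $\mathsf L$.

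In a $1$-excursion, action 0 occurs only in the first and last nodes. Payoffs against action 0 therefore affect neither the directions of its connections nor conditions (i)–(iii). So the two modified subgames still follow the same $1$-excursions. By proposition 3.2, they have the same value of
$$\alpha_1=\frac{w_2}{d_2}\cdot\frac{(1/w_2+1/d_4)\,(l_3/d_3+w_5/l_5)}{(1/d_2+1/l_4)\,(w_3/d_3+l_1/w_1)} .$$

The modified subgames agree in every payoff except possibly $\pi(i,j)$. Among the $w_k$ and $l_k$, this payoff enters only $w_5$ if $j=5$, and only $l_1$ if $j=1$. Since $\alpha_1$ is strictly monotone in each of these, $\pi'(i,j)=\pi(i,j)$. The same argument applies to $Y$, so $G'=G$. $\square$

## 6 Concluding remarks

Each connection of the RSP network expresses only an ordinal preference. Yet the ways in which connections can be concatenated determine the cardinal payoffs, up to the transformations that leave switching unchanged. The reason is that an abandoned action must recover its whole deficit before it is played again, and the ties count off both the loss and the recovery.

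Several questions remain open. We do not know whether the rate $1/N$ in theorem 4.1 is optimal, or whether theorem 4.3 extends to all cyclic games. Theorem 4.5 does not cover the zero-sum case. Its trajectory is also specially constructed, and a trajectory whose itinerary settles on one cycle need not identify the rewards. It would be interesting to know when a set of trajectories of positive measure does.
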